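# Oracles for Limit Identification of All Recursive Functions up to "Small" Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vīksna proved two limitations of limit identification up to the null sets of a finitely additive, translation invariant measure. The class $\mathcal R$ of all total recursive functions is never identifiable, and probability $1/(n+1)$ always gives more power than probability $1/n$. We determine how far these limitations extend when the learner, but not its hypotheses, may use an oracle.

Each of them holds for all measures if and only if the oracle is neither high nor of PA degree. There is a measure, computable in Vīksna's sense, for which a low oracle suffices to identify $\mathcal R$, whereas errors of density zero require a high oracle. For every real $p\in(0,1/2]$ we also construct a measure and an oracle for which the best probability of identifying $\mathcal R$ is exactly $p$.

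## Introduction

Inductive inference with errors has been studied for finite error sets [4], for sets of small density [15] and for immune sets [7]. Vīksna [17] proposed a common framework, in which a set is "small" if it is null for a given measure on the natural numbers. He showed that no measure makes $\mathcal R$ identifiable [17, Theorem 9]. He also showed that no measure collapses any step of Pitt's hierarchy [14] of probabilities $1,1/2,1/3,\ldots$ [17, Theorem 12].

A standard way to gauge such a limitation is to ask which oracles overcome it. Adleman and Blum [1] proved that an oracle allows exact identification of $\mathcal R$ if and only if it is high. Finitely many errors do not change the answer [6], and the same degrees arise for teams [11] and for computable probability distributions [2]. Some low oracles suffice for $BC$ identification [6], but there the hypotheses need not converge. General notions of tolerated error have recently been compared for recursively enumerable sets [5]. As far as we know, oracles have not been studied for identification up to null sets.

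We show that null sets change the answer. An oracle allows identification of $\mathcal R$ for some measure if and only if it is high or has PA degree. For all other oracles, Pitt's hierarchy stays strict under every measure. A single computable measure serves all arithmetical oracles of PA degree, including low ones, but no measure serves all oracles of PA degree. For finite, density zero and immune error sets, only high oracles work, even with small probability of success.

For those familiar error sets an oracle therefore gives either deterministic identification of $\mathcal R$ or no positive success guarantee at all. We show that this alternative fails for general measures. Every real number in $(0,1/2]$ is the optimal probability for some measure and oracle, and Pitt's hierarchy can have any finite number of levels.

The positive results rest on one observation. A hypothesis has to work only on a set of measure one, and the numbers in that set can carry noncomputable advice. Related ideas appear in Harrington's proof that $\mathcal R\in BC^*$ (see [4]) and in the learning of limiting programs [3]. The condition "high or PA" comes from Jockusch [8], who showed that exactly these oracles compute a sequence of sets including all recursive sets. We also use his method in the lower bounds.

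## Main Definitions and Notation

We fix a Gödel numbering $\varphi$, with $W_e$ the domain of $\varphi_e$, and a computable pairing bijection $\langle\cdot,\cdot\rangle$. Subsets of $\mathbf N$ are identified with infinite binary sequences. The set of sequences with finitely many ones is denoted by $Q$. For a binary string $\sigma$, the number with binary expansion $1\sigma$ is denoted by $\#\sigma$. We put $I_j=[2^j,2^{j+1})$. "Almost all" means all but finitely many.

The first two definitions are from [17], and the third adds an oracle to the model of that paper.

**Definition 1.** A *measure* is a finitely additive function $\mu:S\to[0,1]$ on an algebra $S$ of subsets of $\mathbf N$, such that $\mu(\mathbf N)=1$, and $X+c\in S$ and $\mu(X+c)=\mu(X)$ for all $X\in S$, $c\in\mathbf N$. Subsets of sets of measure zero are *null*. An index $i$ is *correct* for $f\in\mathcal R$ if the set where $\varphi_i$ is undefined or differs from $f$ is null. $\diamond$

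**Definition 2.** A measure is *computable* if some machine, reading any $X\subseteq\mathbf N$, outputs a sequence of rationals that converges to $\mu(X)$ if $X\in S$ and has no limit otherwise. $\diamond$

**Definition 3.** A set $U\subseteq\mathcal R$ belongs to $EX^{\mu0}_p[A]$ if some probabilistic machine with oracle $A$, reading any $f\in U$, converges to a correct index with probability at least $p$. For deterministic machines we omit $p$. $\diamond$

The hypothesis at time $t$ is the last one produced within $t$ steps, or $0$ if there is none. It is thus defined for every oracle, input and sequence of coin tosses.

Finite sets are null, since $\mu(\mathbf N+c)=1$. For a sequence $X$ put $\widehat X(x)=\#(X(0)\ldots X(x-1))$. If $X\ne Y$, then $\widehat X$ and $\widehat Y$ differ at almost all arguments. Hence, under any measure,

$$\text{no index is correct for both }\widehat X\text{ and }\widehat Y\text{ when }X\neq Y. \tag{1}$$

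We use the following standard facts (see [16]).

- An oracle $A$ is *high* if $\emptyset''\le_T A'$. In that case $\mathcal R$ is exactly identifiable with oracle $A$ [1]. Otherwise every $A$-recursive function is exceeded infinitely often by some recursive function [13].
- An oracle has *PA degree* if it computes a binary sequence $Z$ with $Z(x)\ne\varphi_x(x)$ for all $x$. Such an oracle computes a member of every nonempty $\Pi^0_1$ class. Some oracles of PA degree are *low*, that is, $A'\le_T\emptyset'$ [9].
- All our $\Pi^0_1(D)$ classes consist of binary sequences or pairs of them. By compactness, their emptiness is r.e. in $D$ and their projections are $\Pi^0_1(D)$, uniformly. Every member of a finite $\Pi^0_1(D)$ class is $D$-recursive.

We need two families of measures, both with values in $\{0,1\}$.

1. Let $\mathcal F$ be a proper filter on $\mathbf N$ containing the cofinite sets. Let $\nu_{\mathcal F}(X)$ be the limit along $\mathcal F$ of $|X\cap I_j|/2^j$, defined when this limit exists and is $0$ or $1$. Translation by $c$ changes $|X\cap I_j|$ by at most $c$, so $\nu_{\mathcal F}$ is a measure.

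2. Put $J_\sigma=I_{2\cdot\#\sigma}$. For a sequence $B$, let $H_B$ be the union of the $J_\sigma$ over the prefixes $\sigma$ of $B$. A *rule* is a Boolean function $\beta$ of $r+1$ variables, for some $r$. Write
$$\beta[H]=\{x\ge r\mid \beta(H(x),H(x-1),\ldots,H(x-r))=1\}.$$
Let $S_B$ consist of the finite variants $X$ of the sets $\beta[H_B]$, and put $\mu_B(X)=\beta(1,\ldots,1)$. This is the value of $X$ at the last point of $J_\sigma$ for every sufficiently long prefix $\sigma$ of $B$, so it is well defined and additive. Translation only shifts the variables of a rule. Thus $\mu_B$ is a measure, and $\mu_B(H_B)=1$.

## Identification with Oracles of PA Degree

The oracle will give each function a name, and the measure will let the hypothesis turn this name into a program.

Let $\mathcal E$ be the class of sequences $E$ such that $E(\langle e,x\rangle)=\varphi_e(x)$ whenever $\varphi_e(x)\in\{0,1\}$. It is a nonempty $\Pi^0_1$ class, and its members have PA degree. The set $E_e=\{x\mid \langle e,x\rangle\in E\}$ is *column* $e$ of $E$.

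**Proposition 4.** *Let $E\in\mathcal E$. A machine with oracle $E$ can converge, on every $f\in\mathcal R$, to the least $e$ such that $E_e$ is the graph of $f$. The function*
$$\alpha(e)=\text{the least }i\text{ such that }\varphi_i\text{ is total and has graph }E_e$$
*is partial recursive in $\emptyset''\oplus E'$.* $\diamond$

*Proof.* The graph of $f$ is recursive, so it is a column of $E$. The machine outputs the least column not yet seen to differ from this graph.

Totality of $\varphi_i$ is decidable in $\emptyset''$. For total $\varphi_i$, equality of its graph with $E_e$ is decidable in $E'$. $\diamond$

We call this least $e$ the *name* of $f$.

**Theorem 5.** *If $A$ has PA degree and $A''\le_T B$, then $\mathcal R\in EX^{\mu_B0}[A]$.* $\diamond$

*Proof.* Choose $E\in\mathcal E$ recursive in $A$, and an oracle program that computes $\alpha$ from $B$. Let $s$ be a recursive function such that $\varphi_{s(e)}(x)$ is computed as follows.

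Find $\sigma$ with $x\in J_\sigma$. Run the oracle program on $e$, answering its queries from $\sigma$ and diverging if $\sigma$ is too short. If it returns $i$, compute and output $\varphi_i(x)$.

If $e$ is the name of $f$, then all sufficiently long prefixes of $B$ yield $i=\alpha(e)$. Hence $\varphi_{s(e)}$ agrees with $f$ on almost all of $H_B$, and $s(e)$ is correct. The learner applies $s$ to the outputs of the machine of Proposition 4. $\diamond$

A machine computing $\mu_B$ does not have to produce $B$. It only has to recognize $B$ when an input set encodes it.

**Theorem 6.** *There is a computable measure $\mu$ such that $\mathcal R\in EX^{\mu0}[A]$ for every arithmetical $A$ of PA degree, and hence for some low $A$.* $\diamond$

*Proof.* Let $B=\{\langle n,x\rangle\mid x\in\emptyset^{(n)}\}$. By Theorem 5 it suffices to show that $\mu_B$ is computable. The set $B$ is the only one whose column $0$ is empty and in which each further column is the jump of the preceding one. This is a $\Pi^0_2$ condition, so $\{B\}=\bigcap_m O_m$ for uniformly $\Sigma^0_1$ classes $O_m$.

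List all pairs $(\beta_a,n_a)$ of a rule and a number. Put
$$K_a=\{(X,C)\mid X\text{ and }\beta_a[H_C]\text{ agree from }n_a\text{ on}\}.$$
The classes $K_a$, and their projections $P_a$ to the first coordinate, are uniformly $\Pi^0_1$. Call $C$ a *source* of $X$ if $(X,C)\in K_a$ for some $a$. Then $X\in S_B$ exactly when $B$ is a source of $X$.

A set $X$ that is neither finite nor cofinite has at most one source. Indeed, there are infinitely many $x$ with $X(x)\ne X(x+1)$. Given a source $C$, each sufficiently large such $x$ lies within a fixed distance of some $J_\sigma$ with $\sigma$ a prefix of $C$. The gaps between the intervals $J_\sigma$ tend to infinity. Thus any two sources have arbitrarily long common prefixes.

Consequently $X\in S_B$ if and only if either $X$ is finite or cofinite, or
$$\exists a\,(X\in P_a)\quad\text{and}\quad\forall a,m\ \ \{C\mid (X,C)\in K_a\}\subseteq O_m .$$
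The inclusion is $\Sigma^0_1$ in $X$ by compactness, so $S_B$ is $\Pi^0_3$. There is therefore a decidable predicate $G$ such that $X\in S_B$ exactly when, for each $m$, only finitely many $t$ satisfy $G(X,m,t)$. Let $\varepsilon_t$ be the largest $2^{-m}$ with $m\le t$ and $G(X,m,t)$, or $0$ if there is none. Then $\varepsilon_t\to0$ exactly when $X\in S_B$.

Put $v_t=\beta_a(1,\ldots,1)$, where $a$ is least such that $X\notin P_a$ has not been discovered by time $t$. If $X\in S_B$, then $a$ stabilizes, and $v_t$ is eventually $\mu_C(X)$ for a source $C$ of $X$. Either $C=B$, or $X$ is finite or cofinite. In both cases $\mu_C(X)=\mu_B(X)$.

The sequence $v_0,\ v_0+\varepsilon_0,\ v_1,\ v_1+\varepsilon_1,\ldots$ now satisfies Definition 2. $\diamond$

The effect also occurs for a measure whose definition mentions no noncomputable set. Let $\mathcal F_2$ consist of the sets $F$ such that, for almost all $k$, we have $\langle k,n\rangle\in F$ for almost all $n$.

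**Theorem 7.** *Let $\nu=\nu_{\mathcal F_2}$. If $A\le_T\emptyset'$ has PA degree, then $\mathcal R\in EX^{\nu0}[A]$.* $\diamond$

*Proof.* Choose $E\in\mathcal E$ recursive in $A$. Now $\alpha$ is partial recursive in $\emptyset''$. Two applications of the limit lemma give a recursive $g$ with $\alpha(e)=\lim_k\lim_n g(e,k,n)$ whenever $\alpha(e)$ is defined. Put $\varphi_{s(e)}(x)=\varphi_{g(e,k,n)}(x)$ for $x\in I_{\langle k,n\rangle}$. If $e$ is the name of $f$, then the set of $j$ for which $\varphi_{s(e)}$ agrees with $f$ on $I_j$ belongs to $\mathcal F_2$. So $s(e)$ is correct. $\diamond$

## Lower Bounds for Arbitrary Measures

The lower bounds use nothing about the measure except (1). We repeatedly restrict the input to a smaller perfect set, each time lowering the probability that the learner converges at all.

An *embedding* is a total computable injection of the space of binary sequences into itself. By compactness, its inverse is computable on its range, uniformly in an index of the embedding.

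**Proposition 8.** *Let $D$ be not high and let $h$ be $D$-recursive. There are an embedding $\Lambda$ and infinitely many $k$ such that every sequence in the range of $\Lambda$ is zero on $[k,h(k))$.* $\diamond$

*Proof.* We may assume that $h$ is nondecreasing. Choose a strictly increasing recursive $g$ that exceeds $h$ infinitely often. Put $n_0=0$ and $n_{j+1}=g(n_j+1)$. If $n_j<x\le n_{j+1}$ and $h(x)<g(x)$, then
$$h(n_j+1)\le h(x)<g(x)\le n_{j+2}.$$
So $h(n_j+1)<n_{j+2}$ for infinitely many $j$ of some fixed parity $\epsilon$. Let $\Lambda(Y)$ have the bit $Y(l)$ at position $n_{2l+\epsilon}$ and zeros elsewhere. The corresponding numbers $k=n_j+1$ are as required. $\diamond$

The next proof adapts Jockusch's argument [8].

**Proposition 9.** *Let $D$ be not high, and let $F_0,F_1,\ldots$ be uniformly $\Pi^0_1(D)$ classes with no member of PA degree. Then the range of some embedding is disjoint from all $F_a$.* $\diamond$

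*Proof.* To compute $\psi_e(x)$, wait until $W_e$ has more than $x$ elements or $\varphi_x(x)$ halts. If the first event occurs first, output $0$. Otherwise output a bit different from $\varphi_x(x)$. For infinite $W_e$ the function $\psi_e$ is total. For finite $W_e$, every binary sequence extending $\psi_e$ has PA degree.

The classes $C_e=\{Z\oplus Y\mid Z\text{ extends }\psi_e\}$ are uniformly $\Pi^0_1$. Hence the set
$$\{e\mid \exists a\ \ C_e\cap F_a\ne\emptyset\}$$
is $\Sigma^0_2(D)$. It is contained in the $\Pi^0_2$-complete set $\{e\mid W_e\text{ is infinite}\}$. Equality would make that set recursive in $D'$, and $D$ would be high. So for some $e$ the function $\psi_e$ is total and $C_e$ misses every $F_a$. Take the embedding $Y\mapsto\psi_e\oplus Y$. $\diamond$

Let $\Gamma_0,\Gamma_1,\ldots$ list the Turing functionals. Whenever $\Gamma_e$ is an embedding, define another embedding by $G_e(Y)=0^e1\,\Gamma_e(Y)$. We use the notation $G_e$ only in this case.

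For a given machine $M$, let $c^A_i(f)$ be the probability that $M^A$ converges to $i$ on $f$, and let $c^A(f)=\sum_i c^A_i(f)$. A *weight* is a finitely supported function $w$ from indices to nonnegative rationals. We put $|w|=\sum_iw(i)$.

**Proposition 10.** *Let $D$ be neither high nor of PA degree, and let $P$ be a nonempty $\Pi^0_1(D)$ class. Fix a machine $M$, an embedding $\Delta$, a rational $v$, and a recursive function $b$ from weights to $\mathbf N$. Then at least one of the following holds.*

*(a) For some $G_e$ we have $c^A(\widehat{\Delta(G_e(Y))})\le v$ for all $A\in P$ and all $Y$.*

*(b) There are a weight $w$ with $|w|>v$ and more than $b(w)$ sequences $Y\in Q$, each having a nonempty $\Pi^0_1(D)$ class $P_Y\subseteq P$ such that $c^A_i(\widehat{\Delta(Y)})\ge w(i)$ for all $A\in P_Y$ and all $i$.* $\diamond$

*Proof.* Let $C(w,t)$ consist of the pairs $(A,Y)$, $A\in P$, with the following property. For every $i$, with probability at least $w(i)$, the hypothesis of $M^A$ on $\widehat{\Delta(Y)}$ equals $i$ at all times from $t$ on.

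Each of these probabilities is the limit of a nonincreasing sequence of rationals computed from $A$ and $Y$. Therefore the classes $C(w,t)$ are uniformly $\Pi^0_1(D)$, and so are the classes
$$V(w,t,d)=\{Y\mid \exists A\ \ (A,0^d1Y)\in C(w,t)\}.$$
List those with $|w|>v$ as $V_0,V_1,\ldots$, and let $b_a$ be the value $b(w)$ belonging to $V_a$. If some $V_a$ has more than $b_a$ members in $Q$, then the corresponding sequences $0^d1Y$ and sections of $C(w,t)$ give (b).

Assume that $|V_a\cap Q|\le b_a$ for all $a$. Represent the $V_a$ as the sets of paths through uniformly $D$-recursive trees $T_a$. Let $h(k)$ be the least $r>k$ such that, for every $a\le k$, at most $b_a$ strings $\sigma$ of length $k$ satisfy $\sigma0^{r-k}\in T_a$. By assumption $h$ is total, and it is $D$-recursive. Take $\Lambda$ from Proposition 8.

The range of $\Lambda$ meets $V_a$ in at most $b_a$ points. Otherwise, for a large $k$ given by that proposition, $b_a+1$ of these points would have distinct prefixes of length $k$, each followed by zeros up to length $h(k)$.

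Thus the classes $\Lambda^{-1}(V_a)$ are finite. Their members are $D$-recursive and so do not have PA degree. Composing $\Lambda$ with an embedding from Proposition 9, we obtain an embedding $\Gamma_e$ whose range misses every $V_a$. Taking $d=e$, we see that $(A,G_e(Y))\notin C(w,t)$ for all $A,Y,t$ and all $w$ with $|w|>v$.

By countable additivity of probability, any convergence probability greater than $v$ is witnessed by some such $w$ and $t$. This proves (a). $\diamond$

We now define the sets that separate the probabilities. Let
$$Q_j=\{G_{e_1}(G_{e_2}(\cdots G_{e_j}(Y)\cdots))\mid Y\in Q\},\qquad U_n=\{\widehat X\mid X\in Q_0\cup\dots\cup Q_n\},$$
where $e_1,\ldots,e_j$ range over all indices of embeddings, and $Q_0=Q$.

For fixed $j$, the set $\{\widehat X\mid X\in Q_j\}$ is exactly identifiable without an oracle. The learner reads $e_1$, inverts $G_{e_1}$, reads $e_2$, and continues until it can read $Y$. It then conjectures that no further ones occur in $Y$. Choosing $j\le n$ at random identifies $U_n$ exactly with probability at least $1/(n+1)$.

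**Proposition 11.** *Let $D$ and $P$ be as in Proposition 10. For every measure, machine $M$, number $n\ge1$ and rational $q>1/(n+1)$, there are $f\in U_n$ and a nonempty $\Pi^0_1(D)$ class $P'\subseteq P$ such that $M^A$ succeeds on $f$ with probability less than $q$ for all $A\in P'$.* $\diamond$

*Proof.* Start with the identity $\Delta_0$. Suppose that $j<n$ and that $\Delta_j=G_{e_1}\circ\dots\circ G_{e_j}$ satisfies
$$c^A(\widehat{\Delta_j(Y)})\le1-jq\quad\text{for all }A\in P\text{ and all }Y.$$
Apply Proposition 10 to $\Delta_j$, with $v=1-(j+1)q$ and with $b(w)$ the size of the support of $w$.

In case (b), by (1), one of the functions $f=\widehat{\Delta_j(Y)}\in U_n$ has no correct index in the support of $w$. For $A\in P_Y$ its success probability is at most $1-jq-|w|<q$, and we are done.

In case (a) we continue with $\Delta_{j+1}=\Delta_j\circ G_e$. If we reach $\Delta_n$, we take $P'=P$ and $f=\widehat{\Delta_n(0^\infty)}$, since $1-nq<q$. $\diamond$

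**Theorem 12.** *If $A$ is neither high nor of PA degree, then $U_n\notin EX^{\mu0}_p[A]$ for every measure $\mu$, every $n\ge1$ and every $p>1/(n+1)$.* $\diamond$

*Proof.* Apply Proposition 11 with $D=A$, $P=\{A\}$ and a rational $q\in(1/(n+1),p]$. $\diamond$

This gives our main characterization.

**Theorem 13.** *For every oracle $A$ the following are equivalent.*

1. *$A$ is high or has PA degree.*
2. *$\mathcal R\in EX^{\mu0}[A]$ for some measure $\mu$.*
3. *$\mathcal R\in EX^{\mu0}_p[A]$ for some measure $\mu$ and some $p>0$.*
4. *$EX^{\mu0}_{1/n}[A]=EX^{\mu0}_{1/(n+1)}[A]$ for some measure $\mu$ and some $n\ge1$.* $\diamond$

*Proof.* Statement 1 implies 2 by [1] and Theorem 5, and 2 clearly implies 3. To get 4 from 3, take $n\ge1/p$. Finally, 4 gives $U_n\in EX^{\mu0}_{1/n}[A]$, which implies 1 by Theorem 12. $\diamond$

The measure must be allowed to depend on the oracle.

**Theorem 14.** *For every countable family of measures there is an oracle $A$ of PA degree such that $U_n\notin EX^{\mu0}_p[A]$ for all $\mu$ in the family, all $n\ge1$ and all $p>1/(n+1)$.* $\diamond$

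*Proof.* Start with $\mathcal E$ and apply Proposition 11, with $D=\emptyset$, to the countably many quadruples $(\mu,M,n,q)$ in turn. The resulting decreasing sequence of nonempty compact classes has a common member $A$. $\diamond$

In particular, Theorem 6 does not extend to all oracles of PA degree, even if each oracle may have its own computable measure.

## Types of Small Sets That Require High Oracles

The following condition prevents the effect seen in Theorems 5–7. It is an effective form of a property used in the study of limits along filters, where $\mathcal F_2$ is the basic counterexample (see [12]).

**Definition 15.** A measure is *finitely witnessed* if there are uniformly r.e. families $\mathcal Z_0,\mathcal Z_1,\ldots$ of finite sets such that

1. every r.e. set with null complement includes a member of each $\mathcal Z_m$, and
2. for every null r.e. set there is an $m$ such that the set includes no member of $\mathcal Z_m$. $\diamond$

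Here are three kinds of such measures.

- *Every null r.e. set is finite.* This covers finite and immune errors. Take $\mathcal Z_m=\{\{x\}\mid x>m\}$.
- *Every null set has density zero.* Let $\mathcal Z_m$ consist of the sets $Z\subseteq[0,t)$ with $t>m$ and $|Z|>t/2$.
- *The measure is computable and every null set is measurable.* Let $K_m$ be the $\Pi^0_1$ class of sets on which all outputs of the machine of Definition 2 after the $m$-th are at most $1/2$. Let $\mathcal Z_m$ consist of the finite sets contained in no member of $K_m$. Every null set lies in some $K_m$, which gives property 2. No superset of a set with null complement lies in $K_m$, which gives property 1 by compactness.

**Theorem 16.** *Let $\mu$ be finitely witnessed and let $p\in(0,1]$. Then $\mathcal R\in EX^{\mu0}_p[A]$ if and only if $A$ is high.* $\diamond$

*Proof.* High oracles suffice by [1]. Conversely, suppose that $M^A$ identifies $\mathcal R$ with probability at least $q$, where $q>0$ is rational.

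We first remove the errors. Define $\theta_{i,m}(k)$ by searching for a bit $y$ and a set $Z\in\mathcal Z_m$ such that, for every $x\in Z$, we have $\varphi_i(x)=\#\sigma$ for some string with $\sigma(k)=y$. The first $y$ found is the output.

Let $X$ be recursive and let $i$ be correct for $\widehat X$. The set $W$ on which $\varphi_i$ halts with a wrong value is r.e. and null. From $i$ and $X$ we can find in the limit the least $m$ such that $W$ includes no member of $\mathcal Z_m$. For this $m$, the search for $\theta_{i,m}(k)$ halts, by property 1 applied to $\{x>k\mid\varphi_i(x)=\widehat X(x)\}$. A wrong answer would give $Z\subseteq W$. Thus $\theta_{i,m}=X$.

Hence some machine $L^A$ identifies every recursive binary sequence exactly with probability at least $q$. For exact learners the conclusion should be regarded as known (compare [1, 11, 14]). We include a proof. Assume that $A$ is not high.

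Call $i$ *compatible* with $X$ if $X$ extends $\varphi_i$. Let $d(X)$ be the probability that $L^A$ converges on $X$ to a compatible index. Suppose that $d\le u$ on the range of an embedding $\Delta$, where $u$ is rational. We find an embedding on whose range $d\le u-q$. Iterating from $u=1$ then gives a negative bound, which is impossible.

For each $t$ and each weight $w$ with $|w|>u-q$, consider the class of $Y$ such that every $i$ in the support of $w$

- is compatible with $\Delta(Y)$, and
- is the hypothesis of $L^A$ on $\Delta(Y)$ at all times from $t$ on with probability at least $w(i)$.

List these uniformly $\Pi^0_1(A)$ classes as $V_a$, with trees $T_a$ and supports $R_a$. If $Y\in V_a\cap Q$, then $R_a$ contains an index of $\Delta(Y)$, since otherwise $d(\Delta(Y))\ge|w|+q>u$.

So $A$ can compute $h(k)>k$ such that, for each $a\le k$, one of two things holds. Either $T_a$ contains no string $\sigma0^{h(k)-k}$ with $|\sigma|=k$, or some program in $R_a$ halts on all $x<k$ within $h(k)$ steps.

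Take $\Lambda$ from Proposition 8. If $\Lambda(Y)\in V_a$, the second alternative holds for infinitely many $k$. Then some program in $R_a$ is total. Being compatible with $\Delta(\Lambda(Y))$, it computes this sequence, so $Y$ is recursive. Proposition 9 now gives an embedding $\Gamma$ whose range misses all $\Lambda^{-1}(V_a)$. On the range of $\Delta\circ\Lambda\circ\Gamma$ we have $d\le u-q$. $\diamond$

It follows that any computable measure as in Theorem 6 must have null sets that are not measurable.

## Optimal Probabilities for the Class of All Recursive Functions

In Theorem 16 the value of $p$ is irrelevant. For general measures it can be decisive. We place the advice of Theorem 5 in several slots, and let the measure guarantee the contents of only some of them. The oracle and the guaranteed slots are chosen together, using forcing with $\Pi^0_1$ classes [9].

**Theorem 17.** *For every real $p\in(0,1/2]$ there are a measure $\mu$ and an oracle $A$ such that, for all $q\in(0,1]$,*
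$$\mathcal R\in EX^{\mu0}_q[A]\iff q\le p.\qquad\diamond$$

*Proof.* A *slot* is a pair $(e,l)$ with $l$ a residue modulo $2^{e+1}$. Put $m_e=\lceil p\,2^{e+1}\rceil\le2^e$. A *table* is a finite partial function from slots to indices. List all tables effectively as $\tau_0,\tau_1,\ldots$, and choose a recursive $s$ with
$$\varphi_{s(e,l)}(x)=\varphi_{\tau_j(e,l)}(x)\quad\text{for }x\in I_j,$$
the value being undefined if $\tau_j(e,l)$ is. For every table $\tau$, the set $F(\tau)=\{j\mid\tau_j\supseteq\tau\}$ is infinite.

*Conditions.* A nonempty $\Pi^0_1$ class $P\subseteq\mathcal E$ *settles* column $e$ if one of the following holds:

- there is $f\in\mathcal R$ whose graph is $A_e$ for all $A\in P$;
- for no $A\in P$ is $A_e$ the graph of a function in $\mathcal R$.

Every nonempty $\Pi^0_1$ subclass of $\mathcal E$ has a subclass settling $e$. Indeed, if some member has the graph of $f\in\mathcal R$ as column $e$, we impose this as a further $\Pi^0_1$ requirement.

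A *condition of length $k$* is a pair $(P,z)$, where $P$ settles all columns $e<k$, and $z=(z_0,\ldots,z_{k-1})$ with $z_e$ a residue modulo $2^{e+1}$. The condition has a table. For each column $e<k$ of the first kind, it assigns the least index of the corresponding $f$ to the slots
$$(e,z_e),\ (e,z_e+1),\ \ldots,\ (e,z_e+m_e-1),$$
and it is undefined elsewhere. An *extension* of a condition shrinks $P$ and prolongs $z$, and so extends the table. Any desired prolongation of $z$ is realized by some extension.

A condition with table $\tau$ *accepts* $(i,f)$ if $\varphi_i$ agrees with $f$ on more than half of $I_j$ for almost all $j\in F(\tau)$. It *rejects* $(i,f)$ if no extension accepts it. Both properties pass to extensions, and every condition has an extension with one of them.

We will build a sequence of conditions, each extending the previous one, with lengths tending to infinity. Let $A$ lie in all their classes. Let $\mathcal F$ be generated by the cofinite sets and the sets $F(\tau)$ for their tables, and put $\mu=\nu_{\mathcal F}$. If $i$ is correct for $f$, then some condition of the sequence accepts $(i,f)$. Hence an index rejected for $f$ during the construction is incorrect for $f$.

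*The learner.* The machine finds the name $e$ of $f$ in the limit, using $A\in\mathcal E$. It outputs $s(e,l)$, where $l$ is given by its first $e+1$ coin tosses. If $(e,l)$ is one of the $m_e$ assigned slots, this program agrees with $f$ on $I_j$ for all $j$ in a member of $\mathcal F$. The success probability is at least $m_e/2^{e+1}\ge p$.

It remains to show that, for each machine $M$ and rational $q>p$, every condition has an extension ensuring success probability below $q$ on some recursive function. We then treat the countably many pairs $(M,q)$ in turn.

First extend the condition to $(P,z)$ of a greater length $k$, so large that
$$N=2^{k+1},\qquad m=m_k,\qquad \rho=m/N$$
satisfy $\rho<q$.

*Claim.* Let $P_0,\ldots,P_{N-1}$ be nonempty $\Pi^0_1$ subclasses of $P$. Let $f_l=\widehat{X_l}$ for distinct recursive $X_0,\ldots,X_{N-1}$, and let $w$ be a weight. Then, for some $l$, an extension of $(P_l,z)$ rejects $(i,f_l)$ for a set of indices $i$ of total weight at least $(1-\rho)|w|$.

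To prove this, we extend the $N$ conditions $(P_l,z)$ in parallel. We keep their lengths equal, and keep their new entries related by
$$z^l_e=z^0_e+l\,2^{e-k}\pmod{2^{e+1}}\qquad(e\ge k).$$
After any extension of one condition, the others can be extended to restore this relation. In finitely many steps we arrange that, for every $l$ and every $i$ in the support of $w$, condition $l$ accepts or rejects $(i,f_l)$.

Suppose that $l$ and $l'$ have cyclic distance at least $m$ modulo $N$. Their tables agree on the columns $e<k$. On later columns they use disjoint slots, because $m_e\le m\,2^{e-k}$. So their union is a table. If the two conditions accepted $(i,f_l)$ and $(i,f_{l'})$ respectively, then $f_l$ and $f_{l'}$ would agree somewhere in infinitely many $I_j$. This is impossible, since $X_l\ne X_{l'}$.

Thus, for fixed $i$, the accepting residues have pairwise cyclic distances less than $m$. Katona's cycle argument [10] shows that there are at most $m$ of them. Indeed, if $l$ is one, every other belongs to a pair $\{l+d,\ l+d-m\}$ with $1\le d<m$, and each pair contributes at most one because $N\ge2m$. By averaging, some condition accepts indices of total weight at most $\rho|w|$ and rejects the rest of the support. This proves the claim.

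*Defeating $M$.* Put $\delta=q-\rho>0$. Start with the identity $\Delta$ and $u=1$, and maintain
$$c^{A}(\widehat{\Delta(Y)})\le u\quad\text{for all }A\in P\text{ and all }Y.$$
Apply Proposition 10 with $D=\emptyset$, $v=u-\delta$ and $b(w)=N-1$. In case (a), replace $\Delta$ by $\Delta\circ G_e$ and $u$ by $u-\delta$, and repeat. Since $u$ cannot become negative, case (b) eventually occurs.

It supplies a weight $w$ with $u-\delta<|w|\le1$, and $N$ functions $\widehat{\Delta(Y)}$ with their classes $P_Y$. Take the extension and the function $f_l$ given by the claim. However the construction continues, $M^A$ succeeds on $f_l$ with probability at most
$$u-(1-\rho)|w|=(u-|w|)+\rho|w|<\delta+\rho=q.\qquad\diamond$$

So the hierarchy of [17, Theorem 12] can be cut off at any prescribed level.

**Theorem 18.** *For every $n\ge1$ there are a measure $\mu$ and an oracle $A$ such that, for all $j\ge1$, we have $EX^{\mu0}_{1/j}[A]\ne EX^{\mu0}_{1/(j+1)}[A]$ exactly when $j<n$.* $\diamond$

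*Proof.* For $n=1$ use Theorem 5. Otherwise use the construction of Theorem 17 with $p=1/n$. For $j\ge n$ both classes contain every subset of $\mathcal R$.

Any $m_e$ consecutive residues include one of the residues $\lfloor a2^{e+1}/n\rfloor$, $0\le a<n$. Fixing $a$ gives a deterministic learner, so $\mathcal R$ is a union of $n$ sets from $EX^{\mu0}[A]$.

For $j<n$, the union of $j+1$ of these sets belongs to $EX^{\mu0}_{1/(j+1)}[A]$. Suppose that it had a learner with success probability $1/j$. Run that learner with probability $j/(n-1)$, and each of the other $n-j-1$ deterministic learners with probability $1/(n-1)$. This identifies $\mathcal R$ with probability $1/(n-1)$, contrary to Theorem 17. $\diamond$

## Conclusions

Theorems 9 and 12 of [17] extend, for all measures at once, to exactly the oracles that are neither high nor of PA degree. Both can fail for a low oracle and a computable measure. For finitely witnessed measures, identification of $\mathcal R$ still requires a high oracle.

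We leave three questions open. First, Definition 15 gives a sufficient condition for high oracles to be necessary, and we have no exact description of the measures with this property. Second, we do not know whether the optimal probability of identifying $\mathcal R$ can lie strictly between $1/2$ and $1$. Finally, the construction in Theorem 17 is not effective. It would be interesting to know whether, for rational $p$, the measure can be made computable and the oracle low.
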